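# Derivative-Free Optimization via Error-Target Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Many difficult objective functions consist of a simple trend and a small, irregular error. When the error may depend on the target solution, a magnitude of about $1/\sqrt n$ in dimension $n$ defeats every algorithm that makes polynomially many queries, even if the trend is convex. This paper proves that the barrier disappears when the dependence is removed. Take any Lipschitz convex trend and any error function bounded by a fixed power of $\epsilon$. For all but an exponentially small fraction of the rotations of the trend relative to the error, an $\epsilon$-optimal solution can be found in time polynomial in $n$ and $1/\epsilon$. The tolerated error does not depend on the dimension, and it needs no continuity, zero mean or decay of correlations. In discrete domains, we determine up to constants the accuracy attainable in polynomial time for the Hamming distance trend, as a function of the size of the error and of its dependence on the target.

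## Introduction

A derivative-free optimization algorithm seeks $\mathrm{argmin}_{x\in X}f(x)$ using only values of $f$. Such algorithms are often applied to functions with a great many local minima. A common explanation of their success is that the landscape has a global funnel, which the local irregularities do not conceal. In high dimensions, this explanation has been hard to turn into a theorem.

Yu, Qian, and Hu (2016) proposed that the decisive factor is the dependence between the *error* and the *target*. They bounded the query complexity of classification-based optimization on *Local Lipschitz* functions by a polynomial, on the condition that the mistakes of the classifier are sufficiently independent of the target region. This is a condition on the run of the algorithm, and later work questioned it (Hashimoto, Yadlowsky, and Duchi 2018; Han et al. 2025).

In this paper we place the independence condition on the problem instead. We write $f$ as a trend plus a bounded error, and ask whether an arbitrary error can hide a target that it does not know.

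An error that knows the target can hide it. For convex trends, errors of size $\epsilon/n$ can be tolerated (Belloni et al. 2015). On the unit ball, the threshold for polynomially many queries is $\max\{\epsilon^2/\sqrt n,\epsilon/n\}$ up to logarithms (Risteski and Li 2016; see also Singer and Vondrák 2015). The tolerances known for Langevin and smoothing methods also vanish as $n$ grows (Zhang, Liang, and Charikar 2017; Jin et al. 2018). Zero-mean noise drawn afresh at each query can be averaged away, but a fixed error function cannot. This paper makes two contributions:

- We prove that error-target independence alone gives a tolerance that is polynomial in $\epsilon$ and free of the dimension, for all Lipschitz convex trends. The guarantee is attained in polynomial time by the *clipped population steering* (CLIPS) algorithm. It survives a dependence of linearly many bits, and it covers every sufficiently small error field whose law is rotation invariant.

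- For discrete domains, we analyze a coordinate shrinking algorithm. If the error is at most $\eta$ and carries $\theta n$ nats about the target, the algorithm gets all but $O(\eta+\theta n)$ coordinates right. Above the $\sqrt n$ barrier, no algorithm with polynomially many queries does better.

The next four sections give the background, the theoretical study, the algorithms and the conclusion. All proofs are in the appendix.

## Background

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_H$ for the Hamming distance and $D_{KL}$ for the Kullback-Leibler divergence. The letter $Z$ denotes a fresh Gaussian vector with law $N(0,I/n)$. All functions are measurable, and time is counted in arithmetic operations.

In the continuous domain $X=\mathbb R^n$, we consider
$$f(x)=g(Ux)+h(x),\qquad |h|\le\eta. \tag{1}$$
The *trend* $g$ is convex and 1-Lipschitz, with a minimizer $x^*$ in the unit ball. The function $h$ is the *error*. The rotation $U\in SO(n)$ places the *target* at $z^*=U^\top x^*$. The algorithm knows none of $g$, $h$ and $U$.

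**DEFINITION 1** ($(\epsilon,\delta)$-Query Complexity; Yu, Qian, and Hu 2016)
*The $(\epsilon,\delta)$-query complexity of an algorithm on $f$ is the number of evaluations it needs to output, with probability at least $1-\delta$, a point $\tilde x$ with $f(\tilde x)\le\inf f+\epsilon$.*

Besides Gaussian concentration and standard stochastic calculus, we use two known lemmas. The first holds because $SO(k)$, with the geodesic distance $d$ induced by the Frobenius norm, has Ricci curvature $(k-2)/4$. For part (i), see Meckes (2019). Part (ii) combines Talagrand's inequality (Otto and Villani 2000) with the displacement convexity of entropy (von Renesse and Sturm 2005).

**LEMMA 1**
*Let $k\ge3$.*

*(i) Under the Haar measure on $SO(k)$, an $L$-Lipschitz function deviates from its mean by more than $x$ with probability at most $2e^{-(k-2)x^2/(8L^2)}$.*

*(ii) Suppose the law of $U$ has divergence $\mathcal K$ from the Haar measure, and let $\sigma\in[0,1]$. Then $U$ can be coupled with some $U'$ whose law has divergence at most $(1-\sigma)\mathcal K$, so that $\mathbb E\,d(U,U')^2\le8\sigma^2\mathcal K/(k-2)$.*

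**LEMMA 2** (Salman et al. 2019)
*Let $\Psi$ be the standard normal distribution function. For $A\subseteq\mathbb R^n$, the map $y\mapsto\Psi^{-1}(\Pr(y+\rho Z\in A))$ is $\sqrt n/\rho$-Lipschitz, unless it is identically $\pm\infty$.*

## Theoretical Study

Our main theorem lets an adversary choose the trend and the error together. Only their relative orientation is out of its control.

**THEOREM 1**
*There are an absolute constant $C$ and a randomized algorithm with the following property. Given $0<\epsilon,\delta\le1/2$, let $\eta_0=\epsilon^C$. For every $n$, every trend $g$ and every error with $|h|\le\eta_0$, and for all $U$ outside a set of Haar measure at most $e^{-\eta_0n}$, the $(\epsilon,\delta)$-query complexity and the running time on (1) belong to*
$$\mathrm{poly}\left(n,\tfrac1\epsilon\right)\cdot\ln\tfrac1\delta .$$
*With the same probability, the output also satisfies $g(U\tilde x)\le\min g+\epsilon$.*

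Since the exceptional set is exponentially small, exact independence is not needed. Definition 2 measures the dependence. It is a counterpart, for problems, of the notion that Yu, Qian, and Hu defined for classifiers.

**DEFINITION 2** (Error-Target $\theta$-Dependence of a Problem)
*A random instance $(g,h,U)$ has error-target dependence*
$$\theta=\tfrac1n\,\mathbb E\,D_{KL}\big(\mathrm{law}(U\mid g,h)\,\big\|\,\mathrm{uniform}\big).$$

When $U$ is uniform, $\theta n$ is the mutual information between $U$ and $(g,h)$.

**COROLLARY 1**
*On a random instance with $|h|\le\eta_0$ and dependence $\theta$, the algorithm fails with probability at most $\delta+(\theta+1/n)/\eta_0$.*

The randomness can also be placed entirely in the error.

**COROLLARY 2**
*Let $g$ be a fixed trend, and let $h$ be any random field with $|h|\le\eta_0$ whose law is invariant under rotations about the origin. Then $g+h$ can be minimized to accuracy $\epsilon$ within the same time, with probability at least $1-\delta-e^{-\eta_0n}$.*

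The next corollary puts the result in the setting of the worst-case threshold of Risteski and Li.

**COROLLARY 3**
*After increasing $C$, Theorem 1 also holds when $f$ is defined, and can be queried, only on the unit ball.*

We now turn to the discrete domain $X=\{-1,1\}^n$. Here $f(x)=g(x\circ z)+h(x)$ with $|h|\le\eta$, where $\circ$ is the coordinatewise product and $z\in X$ is the target. Definition 2 applies with $z$ in place of $U$.

**DEFINITION 3** (Monotone Trend)
*A function $g$ is $(L_1,L_2)$-monotone, for $L_1\ge L_2>0$, if changing any coordinate from $-1$ to $1$ always decreases $g$ by an amount in $[L_2,L_1]$. We write $\kappa=L_1/L_2$.*

Such trends are Local Lipschitz with both exponents equal to one. They need not be separable.

**THEOREM 2**
*For an $(L_1,L_2)$-monotone trend and dependence $\theta$, Algorithm 3 runs in time $\mathrm{poly}(n,\kappa,\eta/L_2)$ and outputs $\tilde z$ with*
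$$\mathbb E\|\tilde z-z\|_H\le128\kappa\eta/L_2+16\kappa^2\theta n+1 .$$

For the Hamming distance trend, this is the reconstruction problem of Dinur and Nissim (2003), where the worst-case threshold is about $\sqrt n$. Theorem 2 tolerates every independent error of size $o(n)$.

The last theorem shows that independence cannot be dropped from Theorem 1, and that both main terms of Theorem 2 are necessary.

**THEOREM 3**
*(i) Let $g(x)=\|x-e_1\|$, let $U$ be uniform, and let $\eta\le1/2$. For some error with $|h|\le\eta$ that depends on $U$, finding $x$ with $g(Ux)<1/2$ with probability $1/2$ takes at least $\frac14e^{n\eta^2/8}-1$ queries.*

*(ii) Let $g(x\circ z)=\|x-z\|_H$, $\sqrt n\ln n\le\eta\le n$ and $0\le\theta\le\ln2$. On some random instance with dependence at most $\theta$, every algorithm with polynomially many queries has $\mathbb E\|\tilde z-z\|_H=\Omega(\eta+\theta n)$.*

Part (i) uses the usual hiding construction (Singer and Vondrák 2015). Its objective lies between $(1-2\eta)\|x-z^*\|$ and $(1+2\eta)\|x-z^*\|$. Thus Local Lipschitz continuity alone does not make a problem tractable.

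## The CLIPS Algorithm

Ordinary smoothed gradients are unreliable even under independence. For the error $\eta\,\mathrm{sign}\langle a,x\rangle$, Gaussian smoothing at radius $r$ leaves a gradient of order $\eta\sqrt n/r$ at the origin. Moreover, successful queries become correlated with the target, so the error can exploit them.

CLIPS meets these difficulties in two steps. It first steers a population to places where the gradients of the error are *popular*, meaning that fresh random queries reproduce them with probability that is not too small. It then uses these gradients in a proximal point method. The main step of the proof shows that a sequence of popular gradients carries little information about $U$, however adaptively it was obtained.

We may assume that $1/\epsilon$ is an integer. Put $T=16/\epsilon$ and $r=\epsilon/(40T)$. Choose
$$\epsilon\gg1/J\gg\gamma\gg\lambda\gg\mu\gg1/M\gg t\gg1/n_0\gg\eta_0, \tag{2}$$
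where each term is the preceding one raised to a sufficiently large absolute integer power. Let $\alpha=T/J$ and $D=16/\gamma^4$. CLIPS is used for $n\ge n_0$. For smaller $n$, the error is below the worst-case threshold.

The algorithm smooths $f$ with a random dilation and a random mutation strength:
$$\tilde f(x)=\mathbb E f(ax+r\sqrt b\,Z),\qquad a\sim\mathcal U[1-r,1],\quad b\sim\mathcal U[1,2].$$

A population is a matrix $Y=(y_1,\dots,y_M)\in\mathbb R^{n\times M}$. Let $G$ have columns $\nabla\tilde f(y_i)$. Let $\Pi$ project onto the orthogonal complement of the columns of $Y$, and put $\chi=\min\{1,2\sigma_{\min}(Y)/r\}$. Let $\Phi$ clip the singular values of a matrix at $1/\mu$. Given a direction $p$, the steering field is
$$S(Y)=\chi\,\Phi(\Pi G)+\mu\,(G+p\mathbf 1^\top/\gamma).$$

**Algorithm 1** `Probe`

**Input:** center $m$; direction $p$ with $\|p\|\le1$.

**Procedure:**
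1. Draw $y_i=m+rZ_i$ for $i=1,\dots,M$.
2. For $s\in[1,1+t]$, evolve $dY=-tS(Y)\,ds+(r/\sqrt n)\,dB$, where $B$ is a standard Brownian motion.
3. **return** the average of $\nabla\tilde f(y_i(s))$ over $i$ and $s$.

Line 2 is implemented by an Euler scheme with sampled gradients. The appendix accounts for the resulting error.

**Algorithm 2** CLIPS

**Input:** objective $f$; the parameters in (2).

**Procedure:**
1. Let $m_0=0$.
2. **for** $j=1$ to $J$, starting from $x_0=m_{j-1}$, run the following block.
   - Let $p_1=0$. **for** $k=1$ to $D$:
     - $x_k=x_{k-1}-\lambda p_k$;
     - $\Gamma_k=\texttt{Probe}(x_k,p_k)+(x_k-m_{j-1})/\alpha$;
     - $p_{k+1}$ is the projection of $p_k+\gamma^3\Gamma_k/16$ onto the unit ball.
   - **if** $\|\frac1D\sum_k\Gamma_k\|\le6\gamma$, let $m_j=x_0$. **else** let $x_0=x_D$ and repeat the block.
3. **return** $\bar m=\frac1J\sum_{j=1}^Jm_j$.

The run is abandoned after $1/(4\mu)$ calls to `Probe`. The inner loop is the online-to-nonconvex conversion of Cutkosky, Mehta, and Orabona (2023).

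The analysis draws on three earlier principles. Low information limits adaptive bias (Russo and Zou 2016). Replicability is related to privacy (Bun et al. 2023). Little common randomness can be extracted from noisy copies of a source (Witsenhausen 1975; Ahlswede and Csiszár 1998).

In the discrete domain, a single pass of coordinate shrinking suffices. Its use of conditional averages follows the online tampering method (Etesami, Mahloujifar, and Mahmoody 2020). Let $c(d)$ be $d/(2L_1)$ clipped to $[-1,1]$.

**Algorithm 3** Steered coordinate shrinking

**Input:** objective $f$; bounds $L_1,L_2,\eta$.

**Procedure:**
1. **for** $i=1$ to $n$:
   - Estimate $d_i$, the mean of $f$ on the subcube $(x_{<i},-1,*)$ minus its mean on $(x_{<i},1,*)$.
   - Let $\tilde z_i=\mathrm{sign}[d_i]$, and draw $x_i\in\{-1,1\}$ with mean $c(d_i)$.
2. **return** $\tilde z$.

## Conclusion

This paper shows that the dimension dependence of the error tolerance in approximately convex optimization is caused by dependence between the error and the target. Without that dependence, any error below a fixed power of $\epsilon$ can be tolerated in polynomial time. For the Hamming distance trend, the cost of dependence is determined up to constants.

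The study is theoretical. The exponent $C$ produced by the proof is very large, and CLIPS is not proposed as a practical method. It remains open whether a tolerance of $\Theta(\epsilon)$ is possible for all convex trends.

## Appendix

Fix $g$ and $h$. Until the proof of Theorem 1, assume $n\ge n_0$ and $\eta\le\eta_0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and inequalities between parameters follow from the order (2). Let $\mathbb B$ be the ball of radius $3T$ about the origin.

### Smoothing

Write $\tilde f(x)=\tilde g(Ux)+\tilde h(x)$, and let $V(x)$ and $W(x)$ be the gradients of the two terms. The function $\tilde g$ is convex and 1-Lipschitz. The field $W$ does not depend on $U$. Define
$$\phi_U(x)=\mathbb E\,\tilde g(U(x+rZ)).$$
It is convex and 1-Lipschitz, satisfies $\phi_U(x)=\phi_I(Ux)$, and obeys
$$|\phi_U(x)-g(Ux)|\le r(\|x\|+3). \tag{3}$$

**LEMMA 3**
*For all $x$,*
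$$|\tilde h(x)|\le\eta,\quad\|W(x)\|\le\frac{\eta\sqrt n}r,\quad|\Delta\tilde h(x)|\le\frac{4\eta n}{r^2},\quad|\langle W(x),x\rangle|\le\frac{2\eta}r .$$
*The field $\nabla\tilde f$ is bounded and Lipschitz, and it has a two-query unbiased estimator with bounded second moment. These three bounds are $\mathrm{poly}(n,1/r)$.*

*Proof.* Let $h_b(x)=\mathbb Eh(x+r\sqrt bZ)$ and $k=\int_1^2h_b\,db$, so that $\tilde h(x)=\mathbb E_ak(ax)$. The first bound is immediate. Gaussian integration by parts in any unit direction gives the second.

By the heat equation, $\Delta k=(2n/r^2)(h_2-h_1)$, which gives the third bound. Integrating by parts in
$$\langle W(x),x\rangle=\frac1r\int_{1-r}^1a\,\frac d{da}k(ax)\,da$$
gives the fourth.

The estimator is $a\,[f(ax+r\sqrt bZ)-f(ax)]\,nZ/(r\sqrt b)$. The remaining bounds follow from this formula and its second-order analogue, since $|f(x)-f(x')|\le\|x-x'\|+2\eta$. ∎

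### Analysis of Probe

**DEFINITION 4** (Popular Vector)
*Let $R=\gamma^{-5}$ and $\mathcal C=\mu\mathbb Z\cap[-R,R]$. The set $\mathcal P(m)$ consists of $0$ and of all $u$ with $\|u\|\le R$ such that, for some $c\in\mathcal C$,*
$$\Pr_{y=m+rZ}\big(\|W(y)-u-cy\|\le\gamma\big)\ge e^{-\lambda n}.$$

These sets do not depend on $U$.

**LEMMA 4**
*For all $U$ outside a set of Haar measure $e^{-n}$, and for all $m\in\mathbb B$ and $\|p\|\le1$, with probability at least $1-\mu$ the output of* `Probe`$(m,p)$ *equals $v+w$, where:*

*(a) $\|v\|\le1$, and $\phi_U(x)\ge\phi_U(m)+\langle v,x-m\rangle-\mu$ for all $x\in\mathbb B$;*

*(b) $\|w\|\le3/\gamma$, $\langle w,p\rangle\le3\gamma$ and $|\langle w,m\rangle|\le\gamma$;*

*(c) $w$ is within $3\gamma$ of the convex hull of $\mathcal P(m)$.*

*Proof.* Let $V,W,\Xi$ be the matrices with columns $V_i=V(y_i)$, $W_i=W(y_i)$ and $\xi_i=y_i-m$. Thus $G=V+W$. For matrices, put $\langle A,A'\rangle_M=\mathrm{tr}(A^\top A')/M$, with norm $\|\cdot\|_M$. Write $\mathrm{Av}$ for the average over $s\in[1,1+t]$. Let $v$ and $w$ be the averages of $V_i$ and $W_i$ over $i$ and $s$. Steps 1 to 5 treat the exact diffusion.

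**Step 1: typical populations.** Let $E_i$ be the span of $m$ and of all $y_k,W_k$ with $k\ne i$. Choose, without reference to $y_i$, a $\gamma/4$-net $\mathcal N_i$ of the radius-$R$ ball of $E_i$, of size at most $(12R/\gamma)^{2M}$. Call $Y$ *typical* if the following hold.

- **(T1)** $|\langle W,\Phi(\Pi V)\rangle_M|\le\mu\|W\|_M$.
- **(T2)** For each $i$, $\big|\|\xi_i\|-r\big|\le M^{-2}$, and the projection of $\xi_i$ onto $E_i$ has norm at most $M^{-2}$.
- **(T3)** If $u\in\mathcal N_i$, $c\in\mathcal C$ and $\|W_i-u-cy_i\|\le\gamma$, then $u\in\mathcal P(m)$.
- **(T4)** $\big|\frac1M\sum_i\tilde g(U(x+\xi_i))-\phi_U(x)\big|\le\mu/4$ for all $x\in\mathbb B$.

Let $Q_m$ be the law of the initial population. We claim that, for $U$ outside a set of measure $e^{-n}$,
$$Q_m(Y\text{ is not typical})\le e^{-tn}\quad\text{for all }m\in\mathbb B. \tag{4}$$

For (T2) and (T3), condition on the points other than $y_i$. Since $\dim E_i\le2M$, (T2) fails with probability at most $4Me^{-\Omega(n/M^4)}$. By Definition 4 and a union bound, (T3) fails with probability at most $M|\mathcal C|(12R/\gamma)^{2M}e^{-\lambda n}$.

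For fixed $x$, the average in (T4) has mean $\phi_U(x)$ and is $r/\sqrt{nM}$-Lipschitz in the underlying standard Gaussians. A $\mu/16$-net of $\mathbb B$ shows that (T4) fails with probability at most $O(T/\mu)^ne^{-\Omega(nM\mu^2)}\le e^{-n}$.

For (T1), fix $Y$ of rank $M$ and let $U$ be Haar. Conditionally on $UY$, we can write $U=U_0O$, where $U_0$ is fixed and $O$ is a Haar rotation of the range of $\Pi$. Then $\Phi(\Pi V)=O^\top A$ for a fixed matrix $A$, whose columns lie in that range and whose operator norm is at most $1/\mu$. The function $O\mapsto\langle W,O^\top A\rangle_M$ has mean zero and Lipschitz constant at most $\|W\|_M/(\mu\sqrt M)$. By Lemma 1(i), (T1) fails with probability at most $2e^{-\Omega(nM\mu^4)}$.

Take an $r/\sqrt M$-net of $\mathbb B$, of size $O(T\sqrt M/r)^n$. By Fubini's theorem and Markov's inequality, all $U$ outside a set of measure $e^{-n}$ satisfy $Q_{m'}(\text{(T1) fails})\le e^{-3n}$ at every net point $m'$. We now use the Cauchy-Schwarz bound
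$$P(\mathcal A)^2\le Q(\mathcal A)\cdot\mathbb E_Q\big[(dP/dQ)^2\,\mathbb I_{\mathcal A}\big]. \tag{5}$$
For $P=Q_m$ and $Q=Q_{m'}$ with $m'$ the nearest net point, the last factor is at most $e^n$. Hence (T1) fails with $Q_m$-probability at most $e^{-n}$. This proves (4). Fix such a $U$.

Note that (T2) implies $\chi=1$. Indeed, after the direction of $m$ is projected out, the Gram matrix of $Y$ is within $O(r/M^2)$ of $r^2I$ in each entry.

**Step 2: the bounded range of the error.** Let $H(s)=\frac1M\sum_i\tilde h(y_i(s))$. By Itô's formula and Lemma 3,
$$t^2\,\mathrm{Av}\langle W,S\rangle_M\le2\eta+2\eta t+\mathcal M,$$
where the martingale term $\mathcal M$ has mean zero and variance at most $\eta^2$. Hence the event
$$\mathcal E_0:\quad\mathrm{Av}\langle W,S\rangle_M\le\mu/2$$
has probability at least $1-\eta$.

The map $\Phi$ is the Frobenius projection onto a convex set, so it is firmly nonexpansive. Put $N=\Phi(\Pi G)-\Phi(\Pi V)$. Its columns lie in the range of $\Pi$, so
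$$\langle W,\Phi(\Pi G)\rangle_M\ge\|N\|_M^2+\langle W,\Phi(\Pi V)\rangle_M. \tag{6}$$
Since $\|\Phi(\Pi V)\|_M\le1$, every population satisfies $\langle W,S\rangle_M\ge\mu\|W\|_M^2-2\|W\|_M$. Therefore, on $\mathcal E_0$,
$$\mathrm{Av}\|W\|_M^2\le9/\mu^2,\qquad\mathrm{Av}\|S\|_M^2=O(1/\mu^2). \tag{7}$$

**Step 3: comparison with Brownian motion.** Let $P$ be the law of the path. Let $Q$ be its law without drift, under which $\Xi(s)=rB(s)/\sqrt n$. On $\mathcal E_0$, the quadratic variation in Girsanov's formula is
$$nMt^3r^{-2}\,\mathrm{Av}\|S\|_M^2\le nt^{5/2}.$$
The squared density is an exponential martingale times the exponential of this quadratic variation. So (5) gives, for every path event $\mathcal A$,
$$P(\mathcal A\cap\mathcal E_0)^2\le Q(\mathcal A\cap\mathcal E_0)\,e^{nt^{5/2}}. \tag{8}$$
We apply (8) to three events.

First, $\max_{i,s}\|\xi_i(s)\|\le2r$ except with $Q$-probability $Me^{-\Omega(n)}$.

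Second, the density of $Y(s)$ under $Q$, relative to $Q_m$, has second moment $(1-(s-1)^2)^{-nM/2}\le e^{nMt^2}$. By (4) and (5), $Y(s)$ is atypical with probability at most $e^{-tn/3}$. Thus the fraction of atypical times is at most $e^{-tn/6}$, except with $Q$-probability $e^{-tn/6}$.

Third, we reverse time, as in Lyons and Zheng (1988). Under $Q$, the reversed process is a Brownian bridge with drift $-\Xi/s$. Itô's formula for it gives
$$\Big|\int_1^{1+t}\langle W,\Xi\rangle_M\frac{ds}s\Big|\le4\eta+|\mathcal M'|.$$
Here $\mathcal M'$ is a martingale in reversed time, with quadratic variation $r^2t\,\mathrm{Av}\|W\|_M^2/(nM)$. By (7), this is at most $t/n$ on $\mathcal E_0$. The exponential martingale inequality gives $Q(|\mathcal M'|>t^{3/2},\,\mathcal E_0)\le2e^{-nt^2/2}$.

By (8), with $P$-probability at least $1-\mu/2$, the event $\mathcal E_0$ occurs and none of the three exceptions does. Assume this from now on. Removing the factor $1/s$ by means of (7), we obtain
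$$|\mathrm{Av}\langle W,\Xi\rangle_M|\le2\sqrt t. \tag{9}$$
All integrands below are bounded by $n^{O(1)}$, so atypical times contribute at most $t$ to each average.

**Step 4: properties (a) and (b).** At a typical time, convexity of $\tilde g$ and (T4) give the inequality in (a) for $\frac1M\sum_iV_i$, with slack $\mu/2$. Averaging over time proves (a).

Next, insert (6), (T1) and $\langle W,G\rangle_M\ge\|W\|_M^2-\|W\|_M$ into $\mathcal E_0$, and divide by $\mu$:
$$\mu^{-1}\mathrm{Av}\|N\|_M^2+\mathrm{Av}\|W\|_M^2-2\,\mathrm{Av}\|W\|_M+\langle w,p\rangle/\gamma\le1.$$
Since $\|w\|\le\mathrm{Av}\|W\|_M$, it follows that
$$\langle w,p\rangle\le2\gamma,\qquad\mathrm{Av}\|W\|_M^2\le4/\gamma^2,\qquad\mathrm{Av}\|N\|_M^2\le\mu/\gamma^2. \tag{10}$$
Finally, $m=y_i-\xi_i$, so Lemma 3 and (9) give $|\langle w,m\rangle|\le2\eta/r+2\sqrt t$. This proves (b) with room to spare.

**Step 5: property (c).** We have
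$$\Pi W-N=(\Pi G-\Phi(\Pi G))-(\Pi V-\Phi(\Pi V)).$$
Only singular values above $1/\mu$ contribute to the two brackets. Hence the rank $k$ of this matrix is at most $\mu^2M(\|G\|_M^2+1)$.

Let $\mathcal S$ be the set of $i$ for which $\Pi W_i$ is farther than $\gamma/2$ from the span of the other columns of $\Pi W$. There is a matrix $A$, with columns of norm at most $2/\gamma$, such that $A^\top(\Pi W)_{\mathcal S}$ is the identity. In nuclear norm, this identity is at distance at least $|\mathcal S|-k$ from every matrix of rank at most $k$. Therefore
$$|\mathcal S|\le k+\|A\|_F\|N\|_F\le k+2M\|N\|_M/\gamma.$$
By (10), $\mathrm{Av}|\mathcal S|/M\le\gamma^6$.

Call a pair $(s,i)$ *good* if $Y(s)$ is typical, $i\notin\mathcal S$ and $\|W_i\|\le\gamma^{-4}$. By (10), the other pairs form a fraction at most $6\gamma^6$. By Cauchy-Schwarz, they contribute at most $5\gamma^2$ to the average of $\|W_i\|$.

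For a good pair, $W_i$ is within $\gamma/2$ of $E_i+\mathbb R\xi_i$. Let $c_i$ be $\langle W_i,\xi_i\rangle/r^2$ rounded to $\mathcal C$, and let $P_i$ project onto $E_i$. By (T2),
$$\|W_i-c_iy_i-(P_iW_i-c_im)\|\le3\gamma/4.$$
The vector $P_iW_i-c_im$ lies in $E_i$ and has norm at most $R$. So some $u_i\in\mathcal N_i$ satisfies
$$\|W_i-u_i-c_i\xi_i-c_im\|\le\gamma,$$
and $u_i\in\mathcal P(m)$ by (T3). For the other pairs, set $u_i=0$ and $c_i=0$.

By (T2), $\|\frac1M\sum_ic_i\xi_i\|=O(R/\sqrt M)$. By (9), the average of $c_i$ over $i$ and $s$ has absolute value at most $2\sqrt t/r^2+\mu+10\gamma^2/r$. Hence $w$ is within $2\gamma$ of the average of the $u_i$. This proves (c) with room to spare.

**Step 6: discretization.** For matrices $Y,Y'$ of full rank, the corresponding projections differ in operator norm by at most $\|Y-Y'\|_F/\sigma_{\min}(Y)$. Together with the factor $\chi$ and Lemma 3, this makes $S$ bounded and Lipschitz, with polynomial constants.

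Use an Euler scheme with step $1/q$ and $q$ samples for each gradient. By Girsanov's formula, as in Dalalyan (2017), the divergence of its continuous interpolation from $P$ is at most $\mathrm{poly}(n,1/\epsilon)/q$. Its output differs from the exact path average $v+w$ by at most $\mathrm{poly}(n,1/\epsilon)/q$ in mean square. For a polynomial $q$, Pinsker's and Markov's inequalities add at most $\mu/2$ to the failure probability and leave an output error of norm at most $\mu$. We absorb that error into $w$. ∎

### Analysis of the Proximal Steps

Call a run of CLIPS *regular* if all its calls to `Probe` satisfy (a), (b) and (c). Write $\mathrm{prox}_U(x)$ for the minimizer over $x'$ of $\phi_U(x')+\|x'-x\|^2/(2\alpha)$.

**LEMMA 5**
*For $U$ as in Lemma 4, a run is regular with probability at least $3/4$. A regular run is not abandoned, and for each $j$ it determines vectors $v_j,w_j$ such that:*

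*(a) $\|m_j-m_{j-1}\|\le2\alpha$, $\|w_j\|\le4$ and $|\langle w_j,m_j\rangle|\le2\gamma$;*

*(b) $\|v_j+w_j+(m_j-m_{j-1})/\alpha\|\le7\gamma$, and $\phi_U(x)\ge\phi_U(m_j)+\langle v_j,x-m_j\rangle-\alpha\gamma^2$ on $\mathbb B$;*

*(c) $\|m_j-\mathrm{prox}_U(m_{j-1}-\alpha w_j)\|\le8\alpha\gamma$;*

*(d) $w_j$ is within $3\gamma$ of the convex hull of the sets $\mathcal P(m')$ with $\|m'-m_j\|\le r\sqrt\lambda$.*

*Proof.* Let $\psi(x)=\phi_U(x)+\|x-m_{j-1}\|^2/(2\alpha)$. Consider a block that starts with $\psi(x_0)\le\psi(m_{j-1})$. Since $\phi_U$ is 1-Lipschitz, $\|x_0-m_{j-1}\|\le2\alpha$. All points of the block are within $\lambda D$ of $x_0$, so by induction on $j$ they lie in $\mathbb B$.

If its calls succeed, then $\|\Gamma_k\|\le4/\gamma$, and Lemma 4(a,b) gives
$$\psi(x_{k-1})-\psi(x_k)\ge\lambda(\langle\Gamma_k,p_k\rangle-4\gamma).$$
Let $\bar\Gamma$ be the average of the $\Gamma_k$. The regret bound for projected online gradient ascent gives $\sum_k\langle\Gamma_k,p_k\rangle\ge D(\|\bar\Gamma\|-\gamma)$. So each block that fails the stopping test decreases $\psi$ by at least $\lambda D\gamma$.

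The total decrease is at most $\alpha/2$. Hence the run makes at most $J(D+\alpha/(\lambda\gamma))<1/(4\mu)$ calls. A union bound gives the claimed probability.

Let $v_j$ and $w_j$ be the averages of the vectors of Lemma 4 over the last block. Since $\lambda D\le\min\{\alpha\gamma^2/4,\,r\sqrt\lambda\}$, parts (a), (b) and (d) follow from Lemma 4 and the stopping test.

For (c), let $\hat x$ be the proximal point, which lies in $\mathbb B$. Then $(m_{j-1}-\hat x)/\alpha-w_j$ is a subgradient of $\phi_U$ at $\hat x$. Adding its subgradient inequality to the one in (b) gives
$$\|m_j-\hat x\|^2/\alpha\le7\gamma\|m_j-\hat x\|+\alpha\gamma^2,$$
which implies (c). ∎

### Popular Vectors Carry Little Information

We first show that a noisy copy of $m_j$ confines $w_j$ to a short list.

**LEMMA 6**
*There are finite sets $\mathcal L(y)\ni0$, not depending on $U$, with $\ln|\mathcal L(y)|\le\gamma n/J$ and the following property. For every fixed regular run and every $j$,*
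$$\mathbb E_Z\,\mathrm{dist}\big(w_j,\mathcal L(m_j+rZ/2)\big)^2\le37\gamma^2.$$

*Proof.* Let $A_{u,c}=\{y:\|W(y)-u-cy\|\le\gamma\}$ and
$$a_{u,c}(y)=\Pr\big(y+\tfrac{\sqrt3}2rZ\in A_{u,c}\big).$$
Let $u\ne0$ belong to $\mathcal P(m')$, with coefficient $c$. Then $\mathbb E\,a_{u,c}(m'+rZ/2)\ge e^{-\lambda n}$. Consequently,
$$\Psi^{-1}(a_{u,c}(m'+rZ/2))\ge-O(\sqrt{\lambda n})$$
with probability at least $e^{-\lambda n}/2$.

By Lemma 2, the left side is a 1-Lipschitz function of the standard Gaussian $\sqrt nZ$. By concentration, the inequality holds with probability at least $1-e^{-\lambda n}$ after the constant is increased. Moving $m'$ by $r\sqrt\lambda$ changes the left side by $O(\sqrt{\lambda n})$. So there is an absolute constant $C_1$ such that, whenever $\|m'-m_j\|\le r\sqrt\lambda$,
$$\Pr\big(a_{u,c}(m_j+rZ/2)\ge e^{-C_1\lambda n}\big)\ge1-e^{-\lambda n}.$$

For each $y$ and $c$, consider the $u$ with $\|u\|\le R$ and $a_{u,c}(y)\ge e^{-C_1\lambda n}$. Choose, measurably in $y$, a maximal subset of them with pairwise distances greater than $2\gamma$. The corresponding sets $A_{u,c}$ are disjoint, so the subset has at most $e^{C_1\lambda n}$ elements.

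Let $\mathcal L_0(y)$ be the union of these subsets over $c\in\mathcal C$, together with $0$. Let $\mathcal L(y)$ consist of all averages of $\gamma^{-12}$ elements of $\mathcal L_0(y)$, with repetition allowed. Then $\ln|\mathcal L(y)|=O(\gamma^{-12}\lambda n)\le\gamma n/J$.

By Lemma 5(d) and Maurey's sampling argument, $w_j$ is within $4\gamma$ of an average of $R^2/\gamma^2=\gamma^{-12}$ such popular vectors. With probability at least $1-\gamma^{-12}e^{-\lambda n}$, each of them is within $2\gamma$ of $\mathcal L_0(m_j+rZ/2)$. The distance in the statement is then at most $6\gamma$. It is always at most $4$. ∎

The next lemma is the central step. If the $w_j$ revealed much about $U$, a slight perturbation of $U$ would reduce that information to first order. We show that noise can absorb the perturbation at a cost of only second order.

**LEMMA 7**
*Let $U$ be Haar. Let $\mathcal E$ be an event, determined by $U$ and the run, that has probability at least $e^{-\gamma n}$ and on which the run is regular. Then, for every $j$,*
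$$\mathbb E\big[\langle w_j,z^*\rangle\mid\mathcal E\big]\le O\big(T^2r^{-2}J^{-1/4}\big).$$

*Proof.* Condition on $\mathcal E$ throughout. The law of $U$ then has divergence at most $\gamma n$ from the Haar measure. All variables introduced below belong to the analysis only.

**Step 1: the perturbation.** Let $\tilde w_j=w_j+Z_j$ with independent Gaussians. Write $w$ and $\tilde w$ for the sequences, and $\mathcal I$ for mutual information. Put
$$\mathcal K=\mathbb E\,D_{KL}\big(\mathrm{law}(U\mid\tilde w)\,\|\,\mathrm{Haar}\big).$$
By data processing, $\mathcal K\le\mathcal I(\tilde w;w)+\gamma n<\infty$.

Let $\sigma\in(0,1]$, to be chosen later. Apply Lemma 1(ii) conditionally on $\tilde w$ to generate $U'$ from $(U,\tilde w)$. Then
$$\mathbb E\,D_{KL}\big(\mathrm{law}(U'\mid\tilde w)\,\|\,\mathrm{Haar}\big)\le(1-\sigma)\mathcal K,\qquad\mathbb E\,d^2=O(\sigma^2\mathcal K/n), \tag{11}$$
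where $d=d(U,U')\ge\|U-U'\|_{\mathrm{op}}$.

**Step 2: stability of the trajectory.** For a sequence $\ell$ of vectors, define $\hat m_0=0$ and
$$\hat m_j(U,\ell)=\mathrm{prox}_U\big(\hat m_{j-1}(U,\ell)-\alpha\ell_j\big).$$
Put
$$a_j=\hat m_{j-1}(U,w)-\hat m_{j-1}(U',w),\qquad b_j=m_j-\hat m_{j-1}(U,w).$$
Proximal maps are nonexpansive, so Lemma 5 gives $\|b_j\|\le2\alpha+8\alpha\gamma J\le3\alpha$. We claim that
$$\max_j\|a_j\|^2+\sum_j\|a_{j+1}-a_j\|^2=O(T^2d^2). \tag{12}$$

Let $X_j=U\hat m_j(U,w)$, so that $X_j=\mathrm{prox}_I(X_{j-1}-\alpha Uw_j)$. Define $X'_j$ likewise from $U'$. Put $F_j=X_j-X'_j$ and $e_j=\alpha(U-U')w_j$. Then $\|e_j\|\le4\alpha d$ and $\|F_j\|\le4Td$. Firm nonexpansiveness gives
$$\|F_j\|^2+\|F_j-F_{j-1}+e_j\|^2\le\|F_{j-1}-e_j\|^2\le\|F_{j-1}\|^2+O(\alpha Td^2).$$
Summing over $j$ yields $\sum_j\|F_j-F_{j-1}\|^2=O(T^2d^2)$. Finally,
$$a_{j+1}=U^\top F_j+(U-U')^\top X'_j,$$
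and $\|X'_j-X'_{j-1}\|\le5\alpha$. This proves (12).

**Step 3: noise on two time scales.** Let $\varrho=1-J^{-1/2}$. Let $(A_j)$ be the stationary sequence with $A_{j+1}=\varrho A_j+\sqrt{1-\varrho^2}\,Z$, and let $(B_j)$ be independent copies of $Z$. Draw both independently of everything above, and put $\nu_j=r(A_j+B_j)/\sqrt8$.

Each $\nu_j$ has the law of $rZ/2$. The sequence $\nu$ has a Gaussian density $\pi(\nu)\propto\exp(-n\|\nu\|_*^2/2)$, which defines a norm with $\mathbb E\|\nu\|_*^2=J$. The covariance of $\nu$ dominates that of each of its two parts. Hence
$$\|a+b\|_*^2\le\frac{16}{r^2}\Big(\|a_1\|^2+\sum_j\frac{\|a_{j+1}-\varrho a_j\|^2}{1-\varrho^2}+\sum_j\|b_j\|^2\Big).$$
We have $1-\varrho^2\ge J^{-1/2}$ and
$$\|a_{j+1}-\varrho a_j\|^2\le2\|a_{j+1}-a_j\|^2+2\|a_j\|^2/J.$$
So (12) gives
$$\|a+b\|_*^2=O\Big(\frac{T^2}{r^2}\Big(\sqrt J\,d^2+\frac1J\Big)\Big). \tag{13}$$

**Step 4: a reference experiment.** Let $y_j=m_j+\nu_j$, and let $\ell_j$ be the point of $\mathcal L(y_j)$ nearest to $w_j$. Lemma 6 gives $\mathbb E\|w_j-\ell_j\|^2\le37\gamma^2$.

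We compare the law of $(U',y,\ell,\tilde w)$ with that of the following experiment.

1. Draw $U'$ from the Haar measure and $\nu$ from $\pi$.
2. For $j=1,\dots,J$ in order, let $y_j=\hat m_{j-1}(U',\ell)+\nu_j$, and draw $\ell_j$ uniformly from $\mathcal L(y_j)$.
3. Let $\tilde w_j=\ell_j+Z_j$.

This is well defined because $\hat m_{j-1}$ uses only $\ell_1,\dots,\ell_{j-1}$. Given $U'$, the reference density of $(y,\ell)$ is
$$\pi\big((y_j-\hat m_{j-1}(U',\ell))_j\big)\prod_j|\mathcal L(y_j)|^{-1}.$$

Let $\Lambda$ be the expected divergence, from this reference law, of the actual law of $(y,\ell)$ given $(U',\tilde w)$. By convexity, conditioning further on $U$ and the run can only increase it. Under that conditioning, $y-m$ has density $\pi$ and $\ell$ is a function of $y$.

Put $a'_j=\hat m_{j-1}(U',w)-\hat m_{j-1}(U',\ell)$. Then
$$\Lambda\le\frac n2\,\mathbb E\big[\|\nu+a+b+a'\|_*^2-\|\nu\|_*^2\big]+\gamma n.$$
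Since $\|a'_j\|\le\alpha\sum_k\|w_k-\ell_k\|$, we have $\mathbb E\|a'\|_*^2=O(JT^2\gamma^2/r^2)$. The noise $\nu$ is independent of $a+b$, so their cross term has mean zero. Bounding the cross term of $\nu$ and $a'$ by Cauchy-Schwarz gives
$$\Lambda\le n\,\mathbb E\|a+b\|_*^2+n\sqrt\gamma. \tag{14}$$

**Step 5: the entropy inequality.** The divergence of the actual law of $(U',y,\ell,\tilde w)$ from the reference law is nonnegative. Factor the actual density in the order $\tilde w$, then $U'$, then $(y,\ell)$.

The factor for $U'$ contributes at most $(1-\sigma)\mathcal K$, by (11). The factor for $(y,\ell)$ contributes $\Lambda$. What remains is the expected log-ratio of the marginal density of $\tilde w$ to the Gaussian density centered at $\ell$. Insert the Gaussian density centered at $w$. Since $\tilde w-w$ is independent of $(w,\ell)$, this term equals
$$-\mathcal I(\tilde w;w)+\frac n2\sum_j\mathbb E\|w_j-\ell_j\|^2\le-\mathcal K+2\gamma n.$$

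Adding the three contributions gives $\sigma\mathcal K\le\Lambda+2\gamma n$. By (11), (13) and (14), there is an absolute constant $C_2\ge1$ with
$$\sigma\mathcal K\le C_2\frac{T^2}{r^2}\Big(\sqrt J\,\sigma^2\mathcal K+\frac nJ\Big).$$
Choosing $\sigma=r^2/(2C_2T^2\sqrt J)$ yields
$$\mathcal K/n=O(T^4r^{-4}J^{-1/2}).$$

Under the Haar measure, $\mathbb Ee^{\langle u,z^*\rangle}\le e^{\|u\|^2/(2n)}$ for every $u$. Apply the Donsker-Varadhan inequality conditionally on $\tilde w$, and then Cauchy-Schwarz:
$$\mathbb E\langle w_j,z^*\rangle=\mathbb E\langle\tilde w_j,z^*\rangle\le\sqrt{\mathbb E\|\tilde w_j\|^2\cdot2\mathcal K/n}\le\sqrt{34\,\mathcal K/n}.\qquad∎$$

### Proof of Theorem 1

Let $n\ge n_0$. In a regular run, Lemma 5(a,b) gives
$$\phi_U(m_j)-\phi_U(z^*)\le\frac{\|m_{j-1}-z^*\|^2-\|m_j-z^*\|^2}{2\alpha}+\langle w_j,z^*\rangle+O(\gamma T).$$
Average over $j$. The telescoping terms contribute at most $1/(2T)$. By convexity, (3) and $\|\bar m\|\le2T$,
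$$g(U\bar m)-\min g\le\frac\epsilon4+\frac1J\sum_j\langle w_j,z^*\rangle.$$

Let $\mathcal E$ be the event that the run is regular and the left side exceeds $\epsilon/2$. On $\mathcal E$, the last average exceeds $\epsilon/4$. Since $J$ is a large power of $1/\epsilon$, Lemma 7 forces $\Pr(\mathcal E)<e^{-\gamma n}$.

Discard the rotations with $\Pr(\mathcal E\mid U)>1/4$, and those excluded by Lemma 4. Their measure is at most $4e^{-\gamma n}+e^{-n}\le e^{-\eta_0n}$. For every other $U$, a run has gap at most $\epsilon/2$ with probability at least $1/2$.

For $n<n_0$, we use Corollary 1 of Belloni et al. (2015). It states that if $f$ is within $\epsilon'/n$ of a Lipschitz convex function on a well-rounded convex body, then simulated annealing attains expected gap at most $\epsilon'$ in polynomial time. Take the unit ball and $\epsilon'=\epsilon/4$, noting that $\eta_0\le\epsilon'/n$. By Markov's inequality, the same guarantee holds for every $U$.

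In both cases, repeat $\lceil\log_2(1/\delta)\rceil$ times and keep the output with the smallest $f$. With probability at least $1-\delta$, its gap is at most $\epsilon/2+2\eta_0\le\epsilon$, both in $f$ and in the trend. ∎

### Proofs of the Corollaries

*Corollary 1.* For any laws $P,Q$ and event $\mathcal A$, we have $P(\mathcal A)\ln(1/Q(\mathcal A))\le D_{KL}(P\|Q)+\ln2$. Apply this to the exceptional set, conditionally on $(g,h)$. ∎

*Corollary 2.* Draw a Haar rotation $U$ and optimize $g(Ux)+h(Ux)$. By invariance, the field $h(U\cdot)$ is independent of $U$, so Theorem 1 applies. ∎

*Corollary 3.* The case $n<n_0$ already uses only the ball. Otherwise, subtract the constant $f(0)$ from the trend, so that $|g(0)|\le1$. Put $\rho=\max\{1,\|x\|\}$, and extend $f$ by
$$\rho f(x/\rho)+3(\rho-1).$$

The function $\rho g(x/\rho)+3(\rho-1)$ is jointly convex in $(x,\rho)$ and nondecreasing in $\rho$ on the set $\rho\ge\max\{1,\|x\|\}$. The extended trend is its minimum over $\rho$, and so is convex. It is also 7-Lipschitz, and at least $g(x/\rho)$.

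By Step 3 of Lemma 4 and Gaussian tails, the probability that a run is regular but queries a point of norm above $4T$ is at most $1/4$. Within that radius, the extended error is at most $4T\eta$. Truncate it to zero outside, divide by $7$, and apply the proof of Theorem 1 with accuracy $\epsilon/7$. Each run succeeds with probability at least $1/4$. Project the outputs of $O(\ln(1/\delta))$ runs onto the ball, and keep the best. ∎

### Proof of Theorem 2

Condition on $(g,h)$, and first suppose that the $d_i$ are exact. The unfixed coordinates of $x\circ z$ are uniform, whatever $z$ is. Hence
$$d_i=a_iz_i+w_i,$$
where $a_i\in[L_2,L_1]$ depends only on $(x_{<i},z_{<i})$, and the contribution $w_i$ of the error depends only on $x_{<i}$.

By induction, $x_{<i}$ is generated from $z_{<i}$ and independent coins. So the conditional mean of $z_i$ given $(x_{<i},z_{<i})$ is $b_i=\mathbb E[z_i\mid z_{<i}]$. After averaging over $(g,h)$, the chain rule and Pinsker's inequality give $\sum_i\mathbb Eb_i^2\le2\theta n$.

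Fixing $x_i$ changes the mean of $h$ on the current subcube by $-w_ix_i/2$. Since $|h|\le\eta$,
$$\sum_i\mathbb E[w_ic(d_i)]\le4\eta.$$

Now condition on $(x_{<i},z_{<i})$. If $|w_i|\le L_1$, no clipping occurs, and
$$\mathbb E[w_ic(d_i)]=\frac{w_i^2+a_ib_iw_i}{2L_1}\ge\frac{w_i^2-L_1^2b_i^2}{4L_1}.$$
If $|w_i|>L_1$, then $w_ic(d_i)\ge0$ always. It is at least $L_1/2$ when $z_i=\mathrm{sign}[w_i]$, which has probability at least $(1-b_i^2)/4$. In both cases,
$$\mathbb E[w_ic(d_i)]\ge\frac{\min\{w_i^2,L_1^2\}}{8L_1}-\frac{L_1b_i^2}4.$$
Summing gives
$$\sum_i\mathbb E\min\{w_i^2,L_1^2\}\le32L_1\eta+4L_1^2\theta n.$$
So the expected number of $i$ with $|w_i|\ge L_2/2$ is at most $128\kappa\eta/L_2+16\kappa^2\theta n$. For every other $i$, we have $z_id_i>L_2/2$.

The range of $f$ has length at most $nL_1+2\eta$. Polynomially many samples therefore estimate each $d_i$ within $L_2/(4n^2)$, except with probability $1/(2n^2)$. Since $c$ is Lipschitz, the sampled and exact runs can be coupled so that, with probability at least $1-1/n$, they choose the same $x$ and all estimates are accurate. The remaining event adds at most $1$ to the expected distance. ∎

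### Proof of Theorem 3

(i) On the set $|\langle x,z^*\rangle|\le\eta\|x\|/2$, let
$$h(x)=\sqrt{\|x\|^2+1}-\|x-z^*\|,$$
and let $h=0$ elsewhere. Then $|h|\le\eta$. On this set, $f$ does not depend on $z^*$, and $\|x-z^*\|\ge1/2$. A fixed point lies outside the set with probability at most $2e^{-n\eta^2/8}$. Run the algorithm on the function $\sqrt{\|x\|^2+1}$, and take a union bound over its queries and its output.

(ii) Let $z$ be uniform. First, let $h(x)$ be the Hamming distance from $x$ to an independent uniform $z'$, counted on the first $\lfloor\eta\rfloor$ coordinates. The dependence is zero. Exchanging $z_i$ and $z'_i$ on any of these coordinates leaves $f$ unchanged. So the expected error of any algorithm is at least $\lfloor\eta\rfloor/4$.

This suffices unless $k=\lfloor\theta n/\ln2\rfloor$ exceeds $4\eta$. In that case, let $h(x)=\frac12\sum_{i\le k}z_ix_i$ when this quantity has absolute value at most $\eta$, and $h(x)=0$ otherwise. The dependence is at most $\theta$.

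Where the first alternative holds, $f(x)$ does not depend on $z_1,\dots,z_k$, and $\|x-z\|_H\ge k/2-\eta\ge k/4$. By Hoeffding's inequality, it fails at a fixed $x$ with probability at most $2e^{-2\eta^2/k}\le2e^{-2\ln^2n}$. The union bound of part (i) completes the proof. ∎
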